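\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Spatially sparse optimization is tractable in $H^s$ for $s<1$ and NP-hard in $H^1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study time-dependent control problems in which spatial sparsity is promoted by the $L^p$-pseudo-norm, $0\le p<1$, of an upper bound of the control, and this bound is regularized in $H^s$. We show that the order $s$ decides whether this nonconvex problem can be solved globally. For every fixed $s\in(0,1)$ and every fixed positive regularization parameter, a feasible point within $\eps$ of the global minimum of the infinite-dimensional problem can be computed in time polynomial in $1/\eps$ and the size of the data. For $s=1$ and $0<p<1$, approximating the minimum in this sense is NP-hard, already for the heat equation on an interval. The positive result rests on a property of the fractional kernel: the reduced objective becomes submodular once a quadratic function of finitely many local averages is added.
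\end{abstract}

\noindent\textbf{AMS classification.} 49M25, 90C26, 68Q17

\section{Introduction}

This paper is concerned with the global solution of nonconvex control problems whose solutions are spatially sparse. Such a control is defined on a cylinder $I\times\Omega$ but acts only on a small, time-independent part of $\Omega\subset\R^d$, where actuators then have to be installed. Lentz and Wachsmuth \cite{LW} proposed to obtain these controls from the problem
\begin{equation}\label{eq:P}
 \min_{u\in L^2(I\times\Omega),\,w\in W}\ \Phi(u,w):=f(u)+\frac\alpha2\|u\|_{L^2(I\times\Omega)}^2+\frac\beta2\|w\|_W^2+\gamma\int_\Omega w^p\dd x
\end{equation}
subject to
\begin{equation}\label{eq:con}
 |u(t,x)|\le w(x)\quad\text{for a.a. }(t,x)\in I\times\Omega .
\end{equation}
We work in the following setting:
\begin{itemize}
\item $f(u)=\frac12\|Su\|_Y^2-(g,u)$, where $S$ is a linear control-to-observation map. Up to a constant, this covers the tracking of a desired state $y_d$ and a desired control $u_d$, with $g=S^*y_d+\alpha u_d$.
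\item $\alpha,\beta,\gamma>0$ and $p\in[0,1)$. With $0^0:=0$, the integral for $p=0$ is the measure of the actuator region $\{w>0\}$.
\item $W=\tilde H^s(\Omega)$ with $s\in(0,1]$. For $s=1$ this is $H^1_0(\Omega)$.
\end{itemize}
The $W$-norm is present in order to secure existence of solutions, and any $s>0$ serves this purpose. The algorithm in \cite{LW} yields weak limit points that satisfy a stationarity system. This leaves open whether a solution of \eqref{eq:P}--\eqref{eq:con} can be computed efficiently, and whether the choice of $s$ matters for this.

We answer both questions. Let $S$ be the solution operator of the heat equation on $\Omega=(0,1)^d$, $d\le3$, and regard a step function $g$ and a tolerance $\eps$ as the input. Our main results are these.
\begin{enumerate}[label=(\roman*)]
\item For every fixed $s<1$ and $\beta>0$, a feasible pair with $\Phi(u,w)\le\min\Phi+\eps$ can be computed in time polynomial in the input length, $\|g\|$ and $1/\eps$ (Theorem \ref{thm:main}). No smallness, second-order or structural condition on the solution is needed.
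\item For $s=1$ and every fixed $\beta>0$, not even the optimal value can be approximated in such a time, unless $\mathrm P=\mathrm{NP}$ (Theorem \ref{thm:hard}). Only the case $p=0$, $d=1$ is left open.
\item For $s<1$, the running time cannot be made polynomial in $1/\beta$ as well, unless $\mathrm P=\mathrm{NP}$ (Theorem \ref{thm:hard}). However, after almost every perturbation of $\Phi$ from a finite-dimensional family of linear terms, the degree of the polynomial in (i) is independent of $\beta$ (Theorem \ref{thm:genericalg}).
\end{enumerate}
These are statements about complexity. The worst-case degree in (i) is large when $s$ or $\beta$ is small, and we do not claim that the method is competitive in practice.

Let us explain where the difference between $s<1$ and $s=1$ comes from. After eliminating $u$, consider two small actuators at points $x$ and $y$. Through $f$ they interact with a strength that is bounded by a constant $\Lambda$ and has no definite sign. Through the fractional norm they attract each other with strength of order $\beta|x-y|^{-d-2s}$. Purely attractive, that is, submodular, functionals can be minimized globally. For small $\beta$, however, the attraction dominates only at short distances. Now split $\Omega$ into $k\sim\rho^{-d}$ pieces of diameter $\rho$, and penalize the deviation of the masses of $w$ in these pieces from a guess. A suitable penalty adds an attraction of strength $\Lambda$ between all points, at the price of a repulsion of strength $k\Lambda$ inside each piece. Since
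\[
 k\Lambda\sim\Lambda\rho^{-d}\ll\beta\rho^{-d-2s}\qquad\text{for }\rho\to0,
\]
the fractional kernel absorbs this repulsion. Thus only $k$ numbers have to be guessed, and $k$ does not depend on $g$, $\eps$ or a mesh. In the $H^1$-norm, actuators with disjoint supports do not interact at all. Many small actuators can then be used as independent binary variables, and their time profiles encode a covering problem.

We now turn to earlier work. Without regularization, solutions need not exist \cite{Wa}. Regularization in $H^1$ goes back to \cite{IK}, and fractional spaces were introduced for this purpose in \cite{AW}. These papers, as well as \cite{LW,Le}, treat existence, optimality conditions and local methods. Fractional perimeters are used for integer control in \cite{AM}, where their submodularity is noted and a trust-region method is analysed. In finite dimensions, $\ell^2$-$\ell^p$ minimization is NP-hard when the matrix is part of the input \cite{CGWY}. This does not decide our question, where $S$ is a fixed compact operator.

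It is known that submodularity allows global minimization with arbitrary pointwise nonconvex terms, see \cite{PCBC,Ba,AG}. In particular, \cite{Ba} treats a denoising problem with a smoothness term and an $\ell^p$-term. These results need all interactions to be attractive, which fails in the presence of a state equation. Enumeration over a few concave directions is also a classical idea, see \cite{Va} for quadratic programs and \cite{IB} for submodular problems. To our knowledge, it has not been observed that a fractional kernel reduces an arbitrary bounded interaction to a concave term of finite rank.

Section \ref{sec:sob} collects what we need about fractional spaces. In Section \ref{sec:ex} we eliminate the control, and in Section \ref{sec:aux} we construct the submodular auxiliary problem. Section \ref{sec:alg} contains the algorithm and its analysis. The hardness results are proved in Section \ref{sec:hard}.

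\subsection*{Notation}
We take $I=(0,1)$ and a bounded Lipschitz domain $\Omega$, and we set $U:=L^2(I\times\Omega)$. The set of pairs $(u,w)\in U\times W$ satisfying \eqref{eq:con} is called $K$. Functions on $\Omega$ are extended by zero in space and constantly in time. We write $\|\cdot\|_q$ for $L^q$-norms, $w_+:=\max(w,0)$, and $G(w):=\int_{\R^d}w^p\dd x$ for $w\ge0$. For a functional $\Psi$ we put
\[
 \D\Psi(w,z):=\Psi(\max(w,z))+\Psi(\min(w,z))-\Psi(w)-\Psi(z).
\]
The functional is \emph{submodular} if $\D\Psi\le0$. Note that $\D\Psi=0$ if $\Psi$ is affine or $\Psi=G$. Generic positive constants are denoted by $c$ and $C$.

\section{Fractional Sobolev spaces}\label{sec:sob}

\begin{definition}
For measurable $A\subset\R^d$ let
\[
 [w]_A^2:=\frac{c_{d,s}}2\int_A\int_A\frac{(w(x)-w(y))^2}{|x-y|^{d+2s}}\dd y\dd x\quad(s<1),\qquad
 [w]_A^2:=\int_A|\nabla w|^2\dd x\quad(s=1),
\]
where $c_{d,s}:=s4^s\Gamma(s+\frac d2)/(\pi^{d/2}\Gamma(1-s))$, and let $[w]:=[w]_{\R^d}$. We define
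\[
 W:=\{w\in H^s(\R^d):\ w=0\text{ a.e. outside }\Omega\},\qquad \|w\|_W^2:=\|w\|_2^2+[w]^2,
\]
and $W_+:=\{w\in W:w\ge0\}$.
\end{definition}

The space $W$ embeds compactly into $L^2(\Omega)$. Truncations do not increase $[\,\cdot\,]_A$, so $W$ is closed under $\max$ and $\min$.

\begin{lemma}\label{lem:lattice}
Let $a,b\in H^s(\R^d)$ be non-negative with $ab=0$. Then
\[
 [a+b]^2-[a]^2-[b]^2=
 \begin{cases}-2c_{d,s}\displaystyle\iint\frac{a(x)b(y)}{|x-y|^{d+2s}}\dd y\dd x&\text{if }s<1,\\[1ex] 0&\text{if }s=1.\end{cases}
\]
If $a=(w-z)_+$ and $b=(z-w)_+$ with $w,z\in W$, this quantity equals $\D\|\cdot\|_W^2(w,z)$.
\end{lemma}
\begin{proof}
We have $(a(x)-a(y))(b(x)-b(y))=-a(x)b(y)-a(y)b(x)$, and for $s=1$ we have $\nabla a\cdot\nabla b=0$ a.e. This gives the formula. With $w_0:=\min(w,z)$ it holds that $w=w_0+a$, $z=w_0+b$ and $\max(w,z)=w_0+a+b$. Hence $\D\|\cdot\|_W^2(w,z)=2(a,b)_W$, and the $L^2$-part of this product vanishes.
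\end{proof}

The next lemma replaces continuity of $G$, which fails for $p=0$.

\begin{lemma}\label{lem:trunc}
For non-negative $v,w\in L^2(\Omega)$ and $\tau\in(0,1]$ we have
\[
G((v-\tau)_+)\le G(w)+\tau^{-2}\|v-w\|_2^2 .
\]
\end{lemma}
\begin{proof}
Where $|v-w|\le\tau$ we have $(v-\tau)_+\le w$. Elsewhere, $v^p\le w^p+|v-w|^p\le w^p+\tau^{-2}|v-w|^2$.
\end{proof}

\section{Existence of solutions and reduced problem}\label{sec:ex}

The following assumption is in force from now on.

\begin{assumption}\label{ass:S}
$Y$ is a Hilbert space, $S:U\to Y$ is linear and bounded, and $g\in U$. There is $\Lambda>0$ such that
\[
 \|Su\|_Y^2\le\Lambda\|w\|_1^2\qquad\text{for all }u\in U,\ w\in L^2(\Omega)\text{ with }|u|\le w .
\]
\end{assumption}

Our main example is the \emph{heat operator}. Here $\Omega$ is convex, $d\le3$, $Y=U$, and $y=Su$ solves $\partial_ty-\Delta y=u$ with zero initial and Dirichlet data.

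\begin{lemma}\label{lem:heat}
The heat operator satisfies Assumption \ref{ass:S}. If $|u|\le w$ and $w$ vanishes outside $B_\varrho(x_0)$ for some $x_0\in\Omega$, then
\begin{equation}\label{eq:cluster}
 \|Su\|_Y\le C\Big\|\int_\Omega u(\cdot,x)\dd x\Big\|_{L^2(I)}+C\varrho^{1/2}\|w\|_1 .
\end{equation}
\end{lemma}
\begin{proof}
The function $\varphi=S^*y$ solves the backward heat equation with right-hand side $y$. Maximal regularity and the embedding $H^2(\Omega)\hookrightarrow C^{0,1/2}(\bar\Omega)$ give
\begin{equation}\label{eq:maxreg}
 \|\varphi\|_{H^1(I\times\Omega)}+\|\varphi\|_{L^2(I;C^{0,1/2}(\bar\Omega))}\le C\|y\|_Y .
\end{equation}
Hence $(Su,y)_Y=(u,\varphi)_U\le C\|w\|_1\|y\|_Y$. For \eqref{eq:cluster}, split $\varphi$ into $\varphi(t,x_0)$ and $\varphi(t,x)-\varphi(t,x_0)$.
\end{proof}

\begin{theorem}\label{thm:ex}
Problem \eqref{eq:P}--\eqref{eq:con} has a solution. This remains true if a continuous linear functional of $w$ is added to $\Phi$.
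\end{theorem}
\begin{proof}
We argue as in \cite{LW}. Since $f(u)+\frac\alpha2\|u\|_U^2\ge-\|g\|_U^2/(2\alpha)$ and $|u|\le w$, minimizing sequences are bounded in $U\times W$. A subsequence converges weakly, and its $w$-components converge a.e. The set $K$ is weakly closed, the convex terms are weakly lower semicontinuous, and Fatou's lemma applies to $G$, also for $p=0$.
\end{proof}

For $0\le w\in L^2(\Omega)$ define
\[
 F(w):=\min\Big\{f(u)+\frac\alpha2\|u\|_U^2:\ |u|\le w\Big\}.
\]
Then \eqref{eq:P}--\eqref{eq:con} is equivalent to minimizing
\[
 J(w):=F(w)+\frac\beta2\|w\|_W^2+\gamma G(w)
\]
over $W_+$. Let $u_w$ be the unique minimizer in the definition of $F(w)$, and set
\[
 y_w:=Su_w,\qquad q_w:=g-S^*y_w,\qquad \mu_w:=(|q_w|-\alpha w)_+ .
\]
The optimality condition says that $u_w$ is the pointwise projection of $q_w/\alpha$ onto $[-w,w]$.

\begin{lemma}\label{lem:sens}
For non-negative $w,z\in L^2(\Omega)$ we have
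\[
 F(z)\ge F(w)-(\mu_w,z-w)_U\qquad\text{and}\qquad\|y_w-y_z\|_Y\le\sqrt\Lambda\,\|w-z\|_1 .
\]
\end{lemma}
\begin{proof}
The projection formula gives $|q_w-\alpha u_w|=\mu_w$ and $(q_w-\alpha u_w)u_w=\mu_ww$. By convexity,
\[
 F(z)\ge F(w)-(q_w-\alpha u_w,u_z-u_w)_U\ge F(w)-(\mu_w,z-w)_U .
\]
Next, let $v$ be the projection of $q_w/\alpha$ onto $[-z,z]$. Then $|u_w-v|\le|w-z|$. Monotonicity of the projection gives $(v-u_z,q_w-q_z)_U\ge0$, that is, $(S(v-u_z),y_w-y_z)_Y\le0$. Therefore
\[
 \|y_w-y_z\|_Y^2\le(S(u_w-v),y_w-y_z)_Y\le\sqrt\Lambda\,\|w-z\|_1\|y_w-y_z\|_Y .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:defect}
Let $w,z\in L^2(\Omega)$ be non-negative, $a=(w-z)_+$ and $b=(z-w)_+$. Then
\[
 \D F(w,z)\le\Lambda\|a\|_1\|b\|_1 .
\]
\end{lemma}
\begin{proof}
Put $w_\tau:=\min(w,z)+\tau a$ for $\tau\in[0,1]$. By Lemma \ref{lem:sens}, the function $\tau\mapsto F(w_\tau)$ has the subgradient $-(\mu_{w_\tau},a)_U$ at every $\tau\in[0,1]$. It is therefore convex and Lipschitz, with this derivative a.e. The same holds with $w_\tau+b$ in place of $w_\tau$. Hence
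\[
 \D F(w,z)=\int_0^1(\mu_{w_\tau}-\mu_{w_\tau+b},a)_U\dd\tau .
\]
Fix $\tau$ and let $y:=y_{w_\tau}-y_{w_\tau+b}$. On $\{a>0\}$ we have $b=0$, and thus $|\mu_{w_\tau}-\mu_{w_\tau+b}|\le|S^*y|$. The integrand is consequently at most
\[
 (|S^*y|,a)_U=\big(y,S(a\operatorname{sign}S^*y)\big)_Y\le\sqrt\Lambda\,\|y\|_Y\|a\|_1\le\Lambda\|a\|_1\|b\|_1 .\qedhere
\]
\end{proof}

\section{Submodular auxiliary problem}\label{sec:aux}

In this section and the next one, $s\in(0,1)$.

\subsection{Penalization of local masses}

Choose a partition of $\Omega$ into measurable sets $Q_1,\dots,Q_k$ of diameter at most $\rho$ such that
\begin{equation}\label{eq:kappa}
 \kappa:=\min\Big(\beta c_{d,s}\rho^{-d-2s}-k\Lambda,\ \beta c_{d,s}(\operatorname{diam}\Omega)^{-d-2s}\Big)>0 .
\end{equation}
This is always possible, since intersecting $\Omega$ with a fine cubic grid gives $k\le C\rho^{-d}$. One can take $k\le C(1+\Lambda/\beta)^{d/(2s)}$ with $C=C(\Omega,s)$. The partition does not depend on $g$, $\alpha$, $\gamma$ or $p$. For $\lambda\in\R^k$ we define
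\[
 m(w):=\Big(\int_{Q_j}w\dd x\Big)_{j=1}^k,\qquad
 V(\lambda):=\frac\Lambda2\sum_{i<j}(\lambda_i-\lambda_j)^2=\frac\Lambda2\Big(k|\lambda|^2-\Big(\sum_j\lambda_j\Big)^2\Big),
\]
and the auxiliary functional
\[
 J_\lambda(w):=J(w)+V(m(w)-\lambda).
\]
Since $V\ge0$ and $V(0)=0$, we have $\min_wJ(w)=\min_{\lambda,w}J_\lambda(w)$.

\begin{theorem}\label{thm:sub}
For every $\lambda\in\R^k$ the functional $J_\lambda$ is submodular on $W_+$. More precisely,
\begin{equation}\label{eq:sub}
 \D J_\lambda(w,z)\le-\kappa\,\|(w-z)_+\|_1\|(z-w)_+\|_1\qquad\forall w,z\in W_+ .
\end{equation}
\end{theorem}
\begin{proof}
Let $a=(w-z)_+$ and $b=(z-w)_+$. The penalty is quadratic, so its contribution to $\D J_\lambda(w,z)$ is
\[
 k\Lambda\sum_jm_j(a)m_j(b)-\Lambda\|a\|_1\|b\|_1 .
\]
By Lemma \ref{lem:defect}, the last term compensates the contribution of $F$. With $\D G=0$ and Lemma \ref{lem:lattice} we obtain
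\[
 \D J_\lambda(w,z)\le\int_\Omega\int_\Omega a(x)b(y)\Big(k\Lambda\sum_j\chi_{Q_j}(x)\chi_{Q_j}(y)-\frac{\beta c_{d,s}}{|x-y|^{d+2s}}\Big)\dd y\dd x .
\]
By \eqref{eq:kappa}, the bracket is at most $-\kappa$, whether or not $x$ and $y$ lie in the same set $Q_j$.
\end{proof}

The proof uses only the conclusion of Lemma \ref{lem:defect} and the identity $\D G=0$. It therefore applies to any pointwise integral functional in place of $G$.

\subsection{Stability results}

Theorem \ref{thm:sub} implies that solutions are determined by their $k$ local masses. We prove this for the perturbed functionals $J^\xi(w):=J(w)+\xi\cdot m(w)$, $\xi\in\R^k$, which include $J=J^0$. The added term is a piecewise constant price for the installed capacity $w$.

\begin{lemma}\label{lem:det}
For all $\xi\in\R^k$ and $w,z\in W_+$ we have
\[
 \|w-z\|_1^2\le k\Big(1+\frac\Lambda\kappa\Big)|m(w-z)|^2+\frac4\kappa\big(J^\xi(w)+J^\xi(z)-2\min J^\xi\big).
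\]
\end{lemma}
\begin{proof}
Linear terms do not affect \eqref{eq:sub}. We use this inequality with $\lambda=\frac12m(w+z)$, and we bound the values at $\max(w,z)$ and $\min(w,z)$ from below by $\min J^\xi$. With $a,b$ as above, this gives
\[
 \kappa\|a\|_1\|b\|_1\le J^\xi(w)+J^\xi(z)-2\min J^\xi+\frac{k\Lambda}4|m(w-z)|^2 .
\]
The claim follows from $\|w-z\|_1^2=(\|a\|_1-\|b\|_1)^2+4\|a\|_1\|b\|_1$ and $\|a\|_1-\|b\|_1=\sum_jm_j(w-z)$.
\end{proof}

This allows us to use a standard finite-dimensional genericity argument.

\begin{theorem}\label{thm:growth}
For almost every $\xi\in\R^k$ the functional $J^\xi$ has a unique minimizer $\bar w$, and there is $c>0$ with
\[
 J^\xi(w)\ge J^\xi(\bar w)+c\|w-\bar w\|_1^2\qquad\forall w\in W_+ .
\]
\end{theorem}
\begin{proof}
The function $\phi(\xi):=\min J^\xi$ is concave and satisfies $0\ge\phi(\xi)\ge-C(1+|\xi|^2)$. By Alexandrov's theorem \cite[Section 6.4]{EG}, it has a second-order expansion at almost every $\xi$. For such $\xi$, the expansion and the lower bound provide $\bar m\in\R^k$ and $M>0$ with
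\[
 \phi(\xi+\zeta)\ge\phi(\xi)+\bar m\cdot\zeta-\frac M2|\zeta|^2\qquad\forall\zeta\in\R^k .
\]
The left-hand side is at most $J^\xi(w)+\zeta\cdot m(w)$. Choosing $\zeta=(\bar m-m(w))/M$ yields
\[
J^\xi(w)-\phi(\xi)\ge\frac1{2M}|m(w)-\bar m|^2 .
\]
In particular, $m(\bar w)=\bar m$ for any minimizer $\bar w$. Now apply Lemma \ref{lem:det} with $z=\bar w$.
\end{proof}

\section{Iterative scheme}\label{sec:alg}

From now on $\Omega=(0,1)^d$, and $s,p,\alpha,\beta,\gamma,\Lambda$ are rational. Running times refer to the Turing model. For $1/h\in\N$, let $U_h$ and $W_h$ be the spaces of step functions on the uniform grids of width $h$ in $I\times\Omega$ and $\Omega$. Let $P_h$ denote averaging over the cells.

\begin{assumption}\label{ass:comp}
We have $\|S(u-P_hu)\|_Y\le Ch\|u\|_U$ for all $u\in U$. The products $(S\chi,S\chi')_Y$, where $\chi,\chi'$ are characteristic functions of cells, can be computed up to an error $\delta$ in time polynomial in $1/h$ and $1/\delta$.
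\end{assumption}

The heat operator satisfies this assumption. The first part follows from \eqref{eq:maxreg} by duality. For the second, $S$ acts on the sine mode with index $j\in\N^d$ as convolution in time with $e^{-\pi^2|j|^2t}$. Dropping all modes with $|j|>n$ changes $S$ by at most $n^{-2}$ in norm, and the remaining integrals are elementary.

In this section, $S$ and the parameters are fixed. The \emph{input} consists of $\eps\in(0,1)$ and a step function $g$ on a uniform grid, given by the list of its rational values. Constants do not depend on $g$, $\eps$ or $h$ unless stated otherwise. We also allow a term $\xi\cdot m(w)$ with $\xi\in[0,1]^k$, which we include in $\Phi$ and $J$ without changing the notation. The original problem corresponds to $\xi=0$.

As sets $Q_j$ we take $k=\ell^d$ cubes of side $1/\ell$, where $\ell$ is so large that \eqref{eq:kappa} holds with $\rho=\sqrt d/\ell$. We only use grids that refine both this partition and the grid of $g$.

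\subsection{Discretization}

Extend the spatial grid to $\R^d$. For $x,y$ in the cells with indices $i,j\in\mathbb Z^d$, put $\mathcal K_h(x,y):=(h|i-j|+h\sqrt d)^{-d-2s}$. Then
\begin{equation}\label{eq:kernel}
 (|x-y|+2h\sqrt d)^{-d-2s}\le\mathcal K_h(x,y)\le|x-y|^{-d-2s}.
\end{equation}
Let $\|\cdot\|_h$ be the $W$-norm with the kernel replaced by $\mathcal K_h$, and let $\Phi_h$ be $\Phi$ with this norm. For $0\le w\in W_h$ set
\[
 J_h(w):=\min\{\Phi_h(u,w):\ u\in U_h,\ |u|\le w\}.
\]
Let $R$ be the smallest positive integer with $R^2\ge2/\beta+\|g\|_U^2/(\alpha\beta)$. We have $J(0)=J_h(0)=0$, and the lower bound from the proof of Theorem \ref{thm:ex} shows
\begin{equation}\label{eq:apriori}
 J(w)\le1\ \Rightarrow\ \|w\|_W\le R,\qquad J_h(w)\le1\ \Rightarrow\ \|w\|_h\le R .
\end{equation}
We will minimize $J_h$ over the finite set $X_h$ of all $w\in W_h$ with values in $\{0,h^2,2h^2,\dots,Rh^{-d}\}$.

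Discrete pairs are mapped back to $K$ as follows. Put $\vartheta:=2s(1-s)/9$, and fix powers of two $\delta\in[h^{(1-s)/3},2h^{(1-s)/3}]$ and $\tau\in[h^\vartheta,2h^\vartheta]$. We assume that $h$ is so small that $\delta,\tau\le1$. Given $(u,w)\in U_h\times W_h$ with $|u|\le w$, let $v(x)$ be the mean of $w$ over $x+(-\delta,\delta)^d$, and set
\begin{equation}\label{eq:recover}
\begin{gathered}
 z(x):=v\big((1+2\delta)x-(\delta,\dots,\delta)\big),\\
 \hat w:=(z-\tau)_+,\qquad\hat u:=\max(-\hat w,\min(u,\hat w)).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:disc}
There is a constant $C_1$ such that, with $e_h:=C_1R^2h^\vartheta$, the following holds.
\begin{enumerate}[label=(\roman*)]
\item $\min_{X_h}J_h\le\min J+e_h$.
\item If $(u,w)\in U_h\times W_h$, $|u|\le w$ and $\|w\|_h\le R$, then $(\hat u,\hat w)\in K$,
\[
 \Phi(\hat u,\hat w)\le\Phi_h(u,w)+e_h,\qquad\|\hat w-w\|_2\le e_h .
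\]
\end{enumerate}
\end{lemma}
\begin{proof}
All controls below have norm at most $R$. On this ball, $f+\frac\alpha2\|\cdot\|_U^2$ is Lipschitz with constant $CR$. The term $\xi\cdot m$ is $1$-Lipschitz on $L^2(\Omega)$.

(i) Let $(u,w)$ solve the continuous problem, so that $\|w\|_W\le R$. Jensen's inequality and \eqref{eq:kernel} give $\|P_hw\|_h\le\|w\|_W$. On each cell $T$ we have
\[
\int_T(w-P_hw)^2\dd x=\frac1{2h^d}\int_T\int_T(w(x)-w(y))^2\dd y\dd x\le Ch^{2s}[w]_T^2 ,
\]
so $\|w-P_hw\|_2\le CRh^s$. Let $w'$ be $(P_hw-\tau)_+$ rounded down to a multiple of $h^2$. Since $P_hw\le Rh^{-d}$, we have $w'\in X_h$. From $\int\mathcal K_h(x,y)\dd y\le Ch^{-2s}$ we get $\|\cdot\|_h\le Ch^{-s}\|\cdot\|_2$, and thus $\|w'\|_h\le\|w\|_W+Ch$. By Lemma \ref{lem:trunc},
\[
 G(w')\le G(w)+CR^2h^{2s-2\vartheta}\le G(w)+CR^2h^\vartheta .
\]
Replacing $u$ by $P_hu$ preserves $(g,u)_U$ and does not increase $\|u\|_U$. It changes $\|Su\|_Y^2$ by at most $CR^2h$. Since $|P_hu|\le P_hw$, the projection $u'$ of $P_hu$ onto $[-w',w']$ satisfies $|u'-P_hu|\le\tau+h^2$. Altogether, $\Phi_h(u',w')\le\Phi(u,w)+CR^2h^\vartheta$.

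(ii) The mean $v$ belongs to $H^1(\R^d)$ and vanishes outside $(-\delta,1+\delta)^d$. It satisfies $\|v\|_2\le\|w\|_2$ and $\|\nabla v\|_2\le CR/\delta$. In particular, $z\in W$ and $(\hat u,\hat w)\in K$.

Pairs with $|x-y|\le\sqrt h$ contribute at most $Ch^{1-s}\|\nabla v\|_2^2\le CR^2\delta$ to $[v]^2$. The integral over the remaining pairs is convex and translation invariant, so it is not larger for $v$ than for $w$. For these pairs, \eqref{eq:kernel} gives $|x-y|^{-d-2s}\le(1+C\sqrt h)\mathcal K_h(x,y)$. The dilation in \eqref{eq:recover} multiplies $[v]^2$ by $(1+2\delta)^{2s-d}$ and decreases the $L^2$-norm. Since $\sqrt h\le\delta$, we conclude that
\[
 \|\hat w\|_W^2\le\|z\|_W^2\le\|w\|_h^2+CR^2\delta .
\]
For $x\in\Omega$, the value $z(x)$ is the mean of $w$ over a cube of side $2\delta$ contained in $x+(-2\delta,2\delta)^d$. On this cube, $\mathcal K_h(x,\cdot)\ge c\delta^{-d-2s}$. Jensen's inequality yields
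\[
 \|z-w\|_2^2\le C\delta^{2s}\|w\|_h^2\le CR^2h^{3\vartheta}.
\]
Lemma \ref{lem:trunc} now gives $G(\hat w)\le G(w)+CR^2h^\vartheta$. Finally, $\|\hat u-u\|_U\le\|\hat w-w\|_2\le CRh^\vartheta$.
\end{proof}

\subsection{Global convergence and complexity}

We fix the largest admissible $h$ with $e_h\le\eps/8$. Below, \emph{polynomial} means polynomial in the input length, $\|g\|_U$ and $1/\eps$. Then $1/h$ and $R$ are polynomially bounded.

The value $J_h(w)$, $w\in X_h$, can be computed in polynomial time up to any inverse polynomial error. The same is true of a feasible $u\in U_h$ that attains this value up to such an error. Indeed, the series over the cells outside $\Omega$ in $\|w\|_h^2$ converges at an algebraic rate. After approximating the Gram matrix by Assumption \ref{ass:comp}, the minimization in $u$ is a strictly convex rational quadratic program, which is solvable in polynomial time \cite{KTK}. We fix one deterministic procedure of this kind. It defines a rational function $\tilde J_h$ with
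\begin{equation}\label{eq:round}
 |\tilde J_h-J_h|\le\min(\eps/8,\ \kappa h^{2d+4}/4)\quad\text{on }X_h .
\end{equation}
The subproblem of the algorithm is
\begin{equation}\label{eq:subprob}
 \Psi(\lambda):=\min_{w\in X_h}\ \tilde J_h(w)+V(m(w)-\lambda).
\end{equation}

\begin{lemma}\label{lem:subprob}
For rational $\lambda$ of polynomial encoding length, a global solution $w_\lambda$ of \eqref{eq:subprob} can be computed in polynomial time. The degree of the polynomial does not depend on $\alpha$, $\beta$, $\gamma$ or $k$.
\end{lemma}
\begin{proof}
The operator $SP_h$ satisfies Assumption \ref{ass:S} with the same $\Lambda$, because $|u|\le w$ implies $|P_hu|\le P_hw$. For this operator and $w\in W_h$, the minimum defining $F(w)$ is attained in $U_h$. Hence Lemma \ref{lem:defect} applies to the corresponding part of $J_h$. Moreover, $\mathcal K_h\ge\rho^{-d-2s}$ on each $Q_j\times Q_j$, and $\mathcal K_h\ge(\operatorname{diam}\Omega)^{-d-2s}$ on $\Omega\times\Omega$. The proof of Theorem \ref{thm:sub} thus shows that $J_h+V(m(\cdot)-\lambda)$ satisfies \eqref{eq:sub} on $X_h$.

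If $w,z\in X_h$ are ordered, then $\D$ vanishes at $(w,z)$ for every functional. Otherwise the right-hand side of \eqref{eq:sub} is at most $-\kappa h^{2d+4}$. By \eqref{eq:round}, the objective in \eqref{eq:subprob} is therefore exactly submodular.

Let $w_i$ be the value of $w$ on cell $i$. The map $w\mapsto\{(i,l):1\le l\le w_i/h^2\}$ identifies $X_h$ with the family of lower sets of a partial order on $Rh^{-2d-2}$ elements. It turns $\max$ and $\min$ into union and intersection. A rational submodular function on such a family can be minimized in strongly polynomial time from its values \cite{Sch}.
\end{proof}

Since $V$ is invariant under adding a constant to all components of its argument, it suffices to search over $\lambda$ with $\lambda_k=0$.

\begin{algorithm}
\caption{Global scheme}\label{alg}
\begin{algorithmic}[1]
\State Set $r:=R$ and $\mathcal C:=\{0\}\subset\R^k$.
\State Solve \eqref{eq:subprob} for all $\lambda\in\mathcal C$. Let $\hat\lambda$ minimize $\Psi$ over $\mathcal C$, and put $e:=\Lambda k^2r^2/2$.
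\State If $e\le\eps/4$, set $w:=w_{\hat\lambda}$ and compute $u\in U_h$ with $|u|\le w$ and $\Phi_h(u,w)\le J_h(w)+\eps/8$. Return the number $\tilde J_h(w)$ and the pair $(\hat u,\hat w)$ given by \eqref{eq:recover}.
\State Delete all $\lambda$ with $\Psi(\lambda)>\Psi(\hat\lambda)+e$ from $\mathcal C$. Replace each remaining $\lambda$ by the $2^{k-1}$ points $\lambda+(\pm\frac r2,\dots,\pm\frac r2,0)$. Halve $r$ and return to step 2.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $s\in(0,1)$, $p\in[0,1)$ and $\alpha,\beta,\gamma>0$ be fixed, let $\xi=0$, and let Assumptions \ref{ass:S} and \ref{ass:comp} hold. Then Algorithm \ref{alg} returns a pair $(\hat u,\hat w)\in K$ with
\[
 \Phi(\hat u,\hat w)\le\min_K\Phi+\eps ,
\]
and a number that differs from $\min_K\Phi$ by at most $\eps$. It solves at most $C(R/\sqrt\eps)^k$ subproblems. Its running time is polynomial in the input length, $\|g\|_U$ and $1/\eps$.
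\end{theorem}
\begin{proof}
Let $w^*$ minimize $\tilde J_h$ over $X_h$, with value $\tilde J^*$. By \eqref{eq:round} and Lemma \ref{lem:disc}(i),
\begin{equation}\label{eq:Jstar}
 \tilde J^*\le\min J+\eps/4 .
\end{equation}
Put $\pi(w):=(m_j(w)-m_k(w))_{j=1}^k$, so that $V(m(w)-\lambda)=V(\pi(w)-\lambda)$. By \eqref{eq:apriori}, we have $|\pi(w^*)|_\infty\le\|w^*\|_1\le R$.

We claim that in step 2 the set $\mathcal C$ always contains a point $\lambda$ with $|\lambda-\pi(w^*)|_\infty\le r$. This holds initially. For such a point, testing \eqref{eq:subprob} with $w^*$ gives
\begin{equation}\label{eq:inv}
 \tilde J^*\le\Psi(\hat\lambda)\le\Psi(\lambda)\le\tilde J^*+e .
\end{equation}
Hence $\lambda$ is not deleted, and one of its successors has the same property for $r/2$.

At termination, \eqref{eq:Jstar} and \eqref{eq:inv} give $\tilde J_h(w)\le\Psi(\hat\lambda)\le\min J+\eps/2$. Thus $J_h(w)\le1$, and Lemma \ref{lem:disc}(ii) applies. It yields
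\[
 \min J\le\Phi(\hat u,\hat w)\le\tilde J_h(w)+3\eps/8\le\min J+7\eps/8 .
\]
Finally, $\mathcal C$ has at most $(R/r)^{k-1}$ elements, and $r\ge c\sqrt\eps$ throughout. Together with Lemma \ref{lem:subprob}, this proves the bounds on the effort.
\end{proof}

For generic problems, the number $k$ disappears from the exponent. In the next theorem, the binary digits of $\xi$ are assumed to be available on request.

\begin{theorem}\label{thm:genericalg}
Fix $g$. For almost every $\xi\in[0,1]^k$ there is a constant $C$, independent of $\eps$, such that Algorithm \ref{alg} reaches the accuracy stated in Theorem \ref{thm:main} after solving at most $C(1+|\log\eps|)$ subproblems. In particular, its running time is bounded by a polynomial in $1/\eps$ whose degree does not depend on $\alpha$, $\beta$ or $\gamma$.
\end{theorem}
\begin{proof}
The error analysis above holds for all $\xi\in[0,1]^k$. Let $\xi$ and $\bar w$ be as in Theorem \ref{thm:growth}. Constants may now depend on $g$ and $\xi$. There are at most $C(1+|\log\eps|)$ rounds, and $\mathcal C$ has bounded size in the rounds with $e>1/4$.

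Consider a round with $\eps/4<e\le1/4$ and a point $\lambda$ that is not deleted. By \eqref{eq:inv}, $\Psi(\lambda)\le\tilde J^*+2e$. With \eqref{eq:Jstar} this gives
\[
 \frac\Lambda2|\pi(w_\lambda)-\lambda|^2\le V(\pi(w_\lambda)-\lambda)\le2e,\qquad J_h(w_\lambda)\le\min J+4e\le1 .
\]
The first inequality holds because the last component of $\pi(w_\lambda)-\lambda$ is zero. Lemma \ref{lem:disc}(ii) shows $J(\hat w_\lambda)\le\min J+5e$ and $\|\hat w_\lambda-w_\lambda\|_1\le e$. By Theorem \ref{thm:growth}, $\|w_\lambda-\bar w\|_1\le C\sqrt e$. Hence $|\lambda-\pi(\bar w)|\le C\sqrt e\le Cr$. The points of $\mathcal C$ have mutual distance at least $2r$, so only a bounded number of them survive.
\end{proof}

\section{Hardness results}\label{sec:hard}

In this section $s\in(0,1]$, $(s,p,d)\ne(1,0,1)$, and $S$ is the heat operator. We build instances in which many small actuators act as binary variables.

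\subsection{Small actuators}

On small scales, the dominant part of $\Phi$ is the energy
\[
 E(v):=\frac12[v]^2+\gamma G(v),\qquad0\le v\in H^s(\R^d),
\]
known from free boundary problems \cite{AP,Ya}. We only need two elementary properties. Write $E_A(v):=\frac12[v]_A^2+\gamma\int_Av^p\dd x$.

Suppose that $E(v)\le M$, and tile $\R^d$ by cubes of side $\ell:=\max(1,(2M/\gamma)^{1/d})$. Then $(v-1)_+$ vanishes on at least half of each tile. We apply Poincar\'e's inequality to this function and use $v+v^2\le4v^p+4(v-1)_+^2$. This gives
\begin{equation}\label{eq:tile}
 \int_A(v+v^2)\dd x\le C\ell^2E_A(v)\qquad\text{for every union $A$ of tiles.}
\end{equation}

\begin{lemma}\label{lem:mass}
There are exponents $0<q_1<1<q_2$ such that
\[
 \int_Zv\dd x\le CE(v)^{q_1}\ \text{ for every unit cube }Z,\qquad\|v\|_1\le CE(v)^{q_2}.
\]
\end{lemma}
\begin{proof}
Let $q=1$, or let $q\ge2$ be such that $H^s(\R^d)\hookrightarrow L^q(\R^d)$. If $E(v)=1$, then \eqref{eq:tile} gives $\|v\|_q\le C$. Put $\nu:=2s/(2-p)$. The scaling $v\mapsto\varrho^\nu v(\cdot/\varrho)$ multiplies $E$ by $\varrho^{d+\nu p}$ and $\|v\|_q$ by $\varrho^{\nu+d/q}$. Hence, in general,
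\[
 \|v\|_q\le CE(v)^{(\nu+d/q)/(d+\nu p)} .
\]
For $q=1$ the exponent is larger than one. It is smaller than one if $d/q<d-\nu(1-p)$. The Sobolev embedding allows $d/q$ to be arbitrarily close to $\max(d/2-s,0)$. Moreover, $\nu(1-p)\le s$, with equality only for $p=0$. A suitable $q$ thus exists unless $(s,p,d)=(1,0,1)$.
\end{proof}

The second property is proved by a hole-filling argument.

\begin{lemma}\label{lem:cut}
Let $E(v)\le M$ with $M\ge1$, let $A\subset\R^d$ be bounded, and let $n\in\N$. There is a Lipschitz function $\zeta:\R^d\to[0,1]$ that equals one on $A$, vanishes at distance more than $CM^Cn$ from $A$, and satisfies
\[
 E(\zeta v)\le E(v)+2^{-n}M .
\]
\end{lemma}
\begin{proof}
Let $A_0$ be the union of the closed tiles that meet $A$, and let $L$ be a multiple of $\ell$. Put
\[
 A_j:=\{\operatorname{dist}_\infty(\cdot,A_0)\le jL\},\qquad e_j:=E_{A_j^c}(v),\qquad\zeta_j:=\big(1-\operatorname{dist}_\infty(\cdot,A_{j+1})/L\big)_+ .
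\]
Then $\zeta_j=1$ on $A_{j+1}$ and $\zeta_j=0$ outside $A_{j+2}$. We claim that
\begin{equation}\label{eq:hole}
 E(\zeta_jv)\le E(v)-e_{j+2}+C\ell^4ML^{-s}e_j .
\end{equation}
Write $\zeta=\zeta_j$. Clearly $G(\zeta v)\le G(v)-\int_{A_{j+2}^c}v^p\dd x$. For $s=1$, the claim follows from \eqref{eq:tile} and
\[
 |\nabla(\zeta v)|^2\le\zeta^2|\nabla v|^2+2L^{-1}(|\nabla v|^2+v^2)\chi_{A_j^c}.
\]
Let $s<1$. For $x,y\in A_j^c$ we expand the square of
\[
 \zeta(x)v(x)-\zeta(y)v(y)=\zeta(x)(v(x)-v(y))+(\zeta(x)-\zeta(y))v(y).
\]
The square of the first summand is at most $(v(x)-v(y))^2$, and it vanishes for $x\notin A_{j+2}$. We have $\int(\zeta(x)-\zeta(y))^2|x-y|^{-d-2s}\dd x\le CL^{-2s}$. By the Cauchy--Schwarz inequality and \eqref{eq:tile}, the other two terms therefore contribute at most $C\ell^2L^{-s}e_j$.

For $x\in A_j$ and $y\in A_{j+1}$, the integrand of $[v]^2$ is unchanged. For $x\in A_j$ and $y\notin A_{j+1}$, we have $|x-y|\ge L$ and
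\[
(v(x)-\zeta(y)v(y))^2\le(v(x)-v(y))^2+2v(x)v(y).
\]
By \eqref{eq:tile}, these pairs add at most $CL^{-d-2s}\ell^4Me_j$. The same holds with $x$ and $y$ exchanged, and \eqref{eq:hole} follows.

Choose $L\le CM^C$ such that the factor of $e_j$ in \eqref{eq:hole} is at most $\frac12$. If $e_{2i+2}\ge\frac12e_{2i}$ for some $0\le i<n$, then $E(\zeta_{2i}v)\le E(v)$. Otherwise $e_{2n}\le2^{-n}M$, and we take $\zeta_{2n}$.
\end{proof}

\subsection{Reduction from set cover}

We use two results from complexity theory.
\begin{enumerate}[label=(C\arabic*)]
\item For every $\Gamma>1$ there is a polynomial-time map from Boolean formulas to pairs consisting of a finite set system and an integer $N\ge1$, with the following property. If the formula is satisfiable, then $N$ of the sets form a partition of the ground set. Otherwise, every cover uses at least $\Gamma N$ sets. This is due to \cite{BGLR}; see \cite{ABSS} for this formulation.
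\item If satisfiability can be decided in polynomial time with an advice string of logarithmic length that depends only on the length of the formula, then $\mathrm P=\mathrm{NP}$ \cite{KL}.
\end{enumerate}

\begin{theorem}\label{thm:hard}
Let $S$ be the heat operator on $(0,1)^d$, $d\le3$, and fix $p\in[0,1)$ and $\alpha,\gamma>0$. Each of the following statements implies $\mathrm P=\mathrm{NP}$.
\begin{enumerate}[label=(\roman*)]
\item For $s=1$, $(p,d)\ne(0,1)$ and some fixed $\beta>0$, the value $\min_K\Phi$ can be computed up to an error $\eps$ in time polynomial in the input length, $\|g\|_U$ and $1/\eps$.
\item For some fixed $s\in(0,1)$, and with $\beta$ as part of the input, this can be done in time polynomial in the input length, $\|g\|_U$, $1/\eps$ and $1/\beta$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: scales.} Let $n$ be large, and let $\omega\ge2$ be an integer that will be fixed sufficiently large, independently of $n$. We write $X\lesssim X'$ if $X\le Cn^CX'$ for all large $n$, with $C$ independent of $\omega$. Put
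\[
 \tau:=n^{-\omega},\qquad r:=\tau^{\lceil(d+4)/(2s)\rceil},\qquad D:=\tau/r .
\]
In case (ii) we choose $\beta:=\tau^{d+3}$. In both cases, let $\sigma:=r^{2s}/\beta$ and $\eta:=\sigma r^d$. For large $n$ we have $\sigma\le1$, $\sigma\beta\le1$, $\eta\le r^d\le\tau^2$ and $D\ge n^\omega$.

Let $v_1,\dots,v_n\ge0$ have finite energy, supports at mutual distance at least $D/2$, and $\sum_i\|v_i\|_1\lesssim1$. Then Lemma \ref{lem:lattice} gives
\begin{equation}\label{eq:decouple}
 0\le\sum_iE(v_i)-E\Big(\sum_iv_i\Big)\lesssim\eta\tau .
\end{equation}
Indeed, for $s=1$ the difference is zero. For $s<1$ we use $D^{-d-2s}=\eta\beta\tau^{-d-2s}\le\eta\tau$. This is the only place where $\beta$ has to be small when $s<1$.

\emph{Step 2: one actuator.} Let $Z:=(0,1)^d$. Consider pairs $(z,v)$ with $z\in L^2(Z)$, $0\le v\in H^s(\R^d)$ and $|z|\le v$ on $Z$. We call $m:=\int_Zz\dd x$ the mass of the pair, and we define
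\[
 E_\sigma(z,v):=E(v)+\frac\sigma2\big(\alpha\|z\|_2^2+\beta\|v\|_2^2\big),\qquad\theta^*:=\inf\{E_\sigma(z,v)/m:\ m>0\}.
\]
A fixed test pair shows $\theta^*\le\bar\theta$ with $\bar\theta$ independent of $n$ and $\omega$. By Lemma \ref{lem:mass}, $E(v)\ge c\max(|m|^{1/q_1},|m|^{1/q_2})$. Hence there are $0<c_0<C_0$, independent of $n$ and $\omega$, with
\begin{equation}\label{eq:gap}
 E(v)\ge c|m|\ \text{ always},\qquad E(v)\ge(\bar\theta+2)|m|\ \text{ if }|m|\notin[c_0,C_0].
\end{equation}
Fix a pair $(z^*,v^*)$ with mass $m^*>0$ and $E_\sigma(z^*,v^*)\le(\theta^*+\eta\tau)m^*$. By \eqref{eq:gap}, we have $m^*\in[c_0,C_0]$, and so $E(v^*)\le C$. Choose dyadic numbers $\theta\ge0$ and $\bar m$ with $O(\log n)$ digits such that
\[
 \theta^*-\eta\tau\le\theta\le\theta^*,\qquad m^*\le\bar m\le m^*+\tau .
\]
They depend only on $n$ and will serve as advice. By the definition of $\theta^*$ and by \eqref{eq:gap}, every pair satisfies
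\begin{equation}\label{eq:bistable}
 E_\sigma(z,v)-\theta m\ge0,\qquad\text{and}\qquad E_\sigma(z,v)-\theta m\ge c|m|\ \text{ if }m<c_0 .
\end{equation}

\emph{Step 3: the instance.} Apply (C1) with $\Gamma:=3(C_0+1)/c_0$. By adding empty sets and duplicating elements, we may assume that there are $n$ sets and $n-1$ elements, and that $N\le n$. Here $n$ is a fixed polynomial in the length of the formula. Let $B\in\{0,1\}^{(n-1)\times n}$ be the incidence matrix. Define $A\in\{-1,1\}^{n\times n}$ and $b\in\mathbb Z^n$ by
\[
 A_{ji}:=2B_{ji}-1,\quad b_j:=2-N\quad(j<n),\qquad A_{ni}:=1,\quad b_n:=N .
\]
Let $I_j:=(\frac{j-1}n,\frac jn)$ and $Z_i:=Z+(iD,0,\dots,0)$. For $t\in I_j$, put $a_i(t):=A_{ji}$ and $u_b(t,x):=\bar mb_j\chi_Z(x)$.

Let $x_0$ be the centre of $\Omega$ and $\hat\Omega:=(\Omega-x_0)/r$. For a function $u$ on $I\times\hat\Omega$, write $u_r(t,x):=u(t,(x-x_0)/r)$ and $\hat Su:=r^{-d}Su_r$. We consider the functional
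\begin{multline*}
 \hat\Phi(u,v):=E(v)+\frac\sigma2\big(\alpha\|u\|_2^2+\beta\|v\|_2^2\big)\\
 -\theta\sum_{i=1}^n\int_I\int_{Z_i}a_iu\dd x\dd t+\frac\eta2\|\hat S(u-u_b)\|_Y^2
\end{multline*}
for $v\in\tilde H^s(\hat\Omega)$ and $|u|\le v$. It is a rescaled instance of our problem. To see this, set
\[
 H:=\sigma^{1/(2-p)},\qquad u_d:=H(u_b)_r,\qquad g:=\theta H^{p-1}\sum_i(a_i\chi_{Z_i})_r+S^*Su_d .
\]
A change of variables gives
\begin{equation}\label{eq:rescale}
 \Phi(Hu_r,Hv_r)+\frac12\|Su_d\|_Y^2=H^pr^d\,\hat\Phi(u,v).
\end{equation}

\emph{Step 4: satisfiable formulas.} Let $\mathcal I$ be the index set of a partition with $N$ sets, so that $\sum_{i\in\mathcal I}A_{ji}=b_j$ for all $j$. Let $\zeta$ be the function from Lemma \ref{lem:cut} for $v^*$ and $Z$. For large $\omega$, its support lies within distance $D/8$ of $Z$. Let $(z_i,v_i)$ be the translate of $(z^*,\zeta v^*)$ to $Z_i$, and put
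\[
 v:=\sum_{i\in\mathcal I}v_i,\qquad u:=\sum_{i\in\mathcal I}a_iz_i\chi_{Z_i}.
\]
In the original variables, $u$, $v$ and $u_b$ are supported in $B_{Cn\tau}(x_0)\subset\Omega$. In particular, the pair is admissible. By \eqref{eq:decouple}, the terms of $\hat\Phi(u,v)$ other than the last one add up to at most $n(2C_0\eta\tau+C2^{-n})\lesssim\eta\tau$.

For $t\in I_j$ we have $\int(u-u_b)\dd x=(m^*-\bar m)b_j$, which has modulus at most $n\tau$. Moreover, $|u-u_b|$ is bounded by a time-independent function of $L^1$-norm at most $Cn$. Hence \eqref{eq:cluster} gives $\|\hat S(u-u_b)\|_Y\lesssim\tau^{1/2}$. Thus $\min\hat\Phi\lesssim\eta\tau$, and for large $\omega$ we obtain
\begin{equation}\label{eq:yes}
 \min\hat\Phi\le\tfrac12\eta\tau^{1/2}.
\end{equation}

\emph{Step 5: the converse.} Suppose that an admissible pair satisfies $\hat\Phi(u,v)\le\eta\tau^{1/2}$. We show that the formula is satisfiable. Lemma \ref{lem:mass} gives $E(v)\le1+CnE(v)^{q_1}$. Hence $E(v)\lesssim1$ and $\|v\|_1\lesssim1$. Apply Lemma \ref{lem:cut} to $v$ and $\bigcup_iZ_i$. For large $\omega$ we get $\zeta v=\sum_iv_i$, where $v_i$ is supported within distance $D/8$ of $Z_i$ and equals $v$ on $Z_i$. Define
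\[
 z_i:=\int_Ia_iu\dd t\ \text{ on }Z_i,\qquad m_i:=\int_{Z_i}z_i\dd x,\qquad u^\perp:=u-\sum_ia_iz_i\chi_{Z_i}.
\]
Then $|z_i|\le v_i$ on $Z_i$, $|u^\perp|\le2v$, and $\|u\|_2^2=\sum_i\|z_i\|_2^2+\|u^\perp\|_2^2$. The errors in Lemma \ref{lem:cut} and in \eqref{eq:decouple} are $\lesssim\eta\tau$. For large $\omega$ it follows that
\[
 \sum_i\big(E_\sigma(z_i,v_i)-\theta m_i\big)+\frac{\sigma\alpha}2\|u^\perp\|_2^2+\frac\eta2\|\hat S(u-u_b)\|_Y^2\le2\eta\tau^{1/2}.
\]
All terms on the left are non-negative by \eqref{eq:bistable}. Therefore
\begin{equation}\label{eq:small}
 |m_i|\le C\tau\ \text{ if }m_i<c_0,\qquad\|u^\perp\|_2\le C\tau,\qquad\|\hat S(u-u_b)\|_Y\le2\tau^{1/4}.
\end{equation}
The set $\{v>\tau\}$ has measure at most $\tau^{-p}G(v)$. On its complement, $|u^\perp|\le2\tau^{1-p}v^p$. With the Cauchy--Schwarz inequality we obtain $\|u^\perp\|_1\lesssim\tau^{1-p}$.

Fix $\psi\in C_c^\infty(\Omega)$ with $0\le\psi\le1$ and $\psi=1$ near $x_0$. Choose $\phi_j\in C_c^\infty(I_j)$ with integral one, $0\le\phi_j\le Cn$ and $|\phi_j'|\le Cn^2$. Testing the heat equation with $\phi_j\psi$ shows that, for every $\tilde u\in U$,
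\[
 |(\tilde u,\phi_j\psi)_U|=|(S\tilde u,\phi_j'\psi+\phi_j\Delta\psi)_U|\le Cn^2\|S\tilde u\|_Y .
\]
We insert $\tilde u=r^{-d}(u-u_b)_r$. Since $\psi=1$ on the images of $Z,Z_1,\dots,Z_n$, this yields
\[
 \Big|\sum_iA_{ji}m_i-\bar mb_j\Big|\le Cn\|u^\perp\|_1+Cn^2\tau^{1/4}\lesssim\tau^{1-p}+\tau^{1/4}.
\]
For large $\omega$, the left-hand side is thus at most $c_0/4\le\bar m/4$. Using $B_{ji}=\frac12(A_{ji}+A_{ni})$ and $\frac12(b_j+b_n)=1$, we find
\[
 \sum_iB_{ji}m_i\ge\frac34\bar m\quad(j<n),\qquad\sum_im_i\le\Big(N+\frac14\Big)\bar m .
\]
Let $\mathcal I:=\{i:m_i\ge c_0\}$. By \eqref{eq:small}, $\sum_{i\notin\mathcal I}|m_i|\le\bar m/4$. The first inequality then shows that the sets with index in $\mathcal I$ form a cover. The second gives $c_0|\mathcal I|\le(N+\frac12)\bar m<c_0\Gamma N$. By (C1), the formula is satisfiable.

\emph{Step 6: conclusion.} Fix $\omega$ as required in Steps 4 and 5. By \eqref{eq:yes} and Step 5, satisfiability is decided by the value of $\min\hat\Phi$ up to an error $\eta\tau^{1/2}/8$. The numbers $\tau,r,\beta,\eta,H$ and their inverses are polynomially bounded in $n$, and so are $\|g\|_U$ and $\|u_d\|_U$. By \eqref{eq:rescale} and Assumption \ref{ass:comp}, it suffices to compute $\min_K\Phi$ up to an inverse polynomial error.

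It remains to replace $g$ by an admissible input. If $1/h$ is a multiple of $2n/r$, then $u_d$ and the first summand of $g$ belong to $U_h$. By \eqref{eq:maxreg}, we then have $\|g-P_hg\|_U\le Ch\|u_d\|_U$. Given $\theta$ and $\bar m$, Assumption \ref{ass:comp} allows us to approximate $P_hg$. Hence, for any prescribed inverse polynomial error, we can compute in polynomial time a rational step function $g'$ that is this close to $g$. Optimal controls satisfy $\|u\|_U\le2\|g\|_U/\alpha$, since $\min_K\Phi\le0$. The optimal values for $g$ and $g'$ therefore differ by at most $\frac2\alpha\max(\|g\|_U,\|g'\|_U)\|g-g'\|_U$.

An algorithm as in (i) or (ii) thus decides satisfiability in polynomial time with the advice $(\theta,\bar m)$. By (C2), $\mathrm P=\mathrm{NP}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AP} H.~W. Alt and D.~Phillips, \emph{A free boundary problem for semilinear elliptic equations}, J. Reine Angew. Math. 368 (1986), pp. 63--107.

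\bibitem{AM} H.~Antil and P.~Manns, \emph{Integer optimal control with fractional perimeter regularization}, arXiv:2404.04938 (2024).

\bibitem{AW} H.~Antil and D.~Wachsmuth, \emph{Sparse optimization problems in fractional order Sobolev spaces}, Inverse Problems 39 (2023), 044001.

\bibitem{ABSS} S.~Arora, L.~Babai, J.~Stern, and Z.~Sweedyk, \emph{The hardness of approximate optima in lattices, codes, and systems of linear equations}, J. Comput. System Sci. 54 (1997), pp. 317--331.

\bibitem{AG} A.~Atamt\"urk and A.~G\'omez, \emph{Strong formulations for quadratic optimization with M-matrices and indicator variables}, Math. Program. 170 (2018), pp. 141--176.

\bibitem{Ba} F.~Bach, \emph{Submodular functions: from discrete to continuous domains}, Math. Program. 175 (2019), pp. 419--459.

\bibitem{BGLR} M.~Bellare, S.~Goldwasser, C.~Lund, and A.~Russell, \emph{Efficient probabilistically checkable proofs and applications to approximation}, in Proc. 25th ACM STOC, 1993, pp. 294--304.

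\bibitem{CGWY} X.~Chen, D.~Ge, Z.~Wang, and Y.~Ye, \emph{Complexity of unconstrained $L_2$-$L_p$ minimization}, Math. Program. 143 (2014), pp. 371--383.

\bibitem{EG} L.~C. Evans and R.~F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}, CRC Press, 1992.

\bibitem{IK} K.~Ito and K.~Kunisch, \emph{Optimal control with $L^p(\Omega)$, $p\in[0,1)$, control cost}, SIAM J. Control Optim. 52 (2014), pp. 1251--1275.

\bibitem{IB} R.~Iyer and J.~Bilmes, \emph{Near optimal algorithms for hard submodular programs with discounted cooperative costs}, arXiv:1902.10172 (2019).

\bibitem{KL} R.~M. Karp and R.~J. Lipton, \emph{Some connections between nonuniform and uniform complexity classes}, in Proc. 12th ACM STOC, 1980, pp. 302--309.

\bibitem{KTK} M.~K. Kozlov, S.~P. Tarasov, and L.~G. Khachiyan, \emph{The polynomial solvability of convex quadratic programming}, USSR Comput. Math. Math. Phys. 20 (1980), no.~5, pp. 223--228.

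\bibitem{Le} A.~Lentz, \emph{Capacitary measures in fractional order Sobolev spaces: Compactness and applications to minimization problems}, arXiv:2412.11876 (2024).

\bibitem{LW} A.~Lentz and D.~Wachsmuth, \emph{Spatially sparse optimization problems in fractional order Sobolev spaces}, arXiv:2402.14417 (2024).

\bibitem{PCBC} T.~Pock, D.~Cremers, H.~Bischof, and A.~Chambolle, \emph{Global solutions of variational models with convex regularization}, SIAM J. Imaging Sci. 3 (2010), pp. 1122--1145.

\bibitem{Sch} A.~Schrijver, \emph{A combinatorial algorithm minimizing submodular functions in strongly polynomial time}, J. Combin. Theory Ser. B 80 (2000), pp. 346--355.

\bibitem{Va} S.~A. Vavasis, \emph{Approximation algorithms for indefinite quadratic programming}, Math. Program. 57 (1992), pp. 279--311.

\bibitem{Wa} D.~Wachsmuth, \emph{Iterative hard-thresholding applied to optimal control problems with $L^0(\Omega)$ control cost}, SIAM J. Control Optim. 57 (2019), pp. 854--879.

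\bibitem{Ya} R.~Yang, \emph{Optimal regularity and nondegeneracy of a free boundary problem related to the fractional Laplacian}, Arch. Ration. Mech. Anal. 208 (2013), pp. 693--723.

\end{thebibliography}

\end{document}
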